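# Generating Multiplicative Attribute Graphs Without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of generating a graph from the Multiplicative Attribute Graph Model (MAGM) by many small tasks that share random bits but do not communicate. Consider $n$ nodes, a symmetric initiator, $d=\Theta(\log n)$ attributes and $m\ge n^{1+\Omega(1)}$ expected edges. The number of tasks needed to produce almost all of the edges is $m\,2^{(\Delta+o(1))d}$, where $\Delta$ is the value of an explicit information bottleneck problem. The lower bound is unconditional, allows unlimited computation, and holds even if the attributes are never computed. For balanced binary attributes and a nonsingular initiator, $m^{1+o(1)}$ tasks suffice if and only if $d\le(1+o(1))\log_2 n$. For unbalanced attributes, a graph with $n^{1+\epsilon}$ edges can require $n^{2-\epsilon}$ tasks. The same is true of high-dimensional random geometric graphs.

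## 1 Introduction

This paper is about the cost of drawing very large graphs from statistical models. In the most scalable generators, each edge is computed separately from a few shared random bits. This form has several advantages:

- The work can be spread over any number of processors, with no messages between them.
- Edges can be streamed without storing the graph or a table of its nodes.
- Any part of the output can be recomputed on demand.

The ball-dropping sampler for the Kronecker Product Graph Model (KPGM) of Leskovec et al. (2010) has this form, and a version of it is used in the Graph 500 benchmark. Communication-free generators have since been found for preferential attachment graphs (Sanders and Schulz, 2016) and for Erdős–Rényi, hyperbolic and low-dimensional geometric graphs (Funke et al., 2019). Penschuck et al. (2020) give a survey.

The MAGM of Kim and Leskovec (2010) replaces the fixed node labels of the KPGM by $d$ random attributes. Yun and Vishwanathan (2012a) sample it by *quilting* together KPGM samples. Their method takes nearly linear time when the attributes are balanced and $d\le\log_2 n$, but its cost grows exponentially with $d$ beyond that point. They left larger $d$ as an open problem. A later ball-dropping method (Yun and Vishwanathan, 2012b) and exact samplers for Kronecker models (Moreno et al., 2014) do not settle whether this boundary belongs to the method or to the model.

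Existing lower bounds do not answer this question either. Bounds for similarity search (Dubiner, 2010; Andoni et al., 2017) concern hashing schemes applied to given points. A generator may choose the points together with the edges, or never choose them at all. Unconditional sampling lower bounds (Viola, 2012) are known for codewords (Beck et al., 2012) and permutations (Alekseev et al., 2026), whose defining constraints are visible in the output. We know of no such bound for a latent position graph model.

In this paper we show that, for communication-free generators with small tasks, the boundary $d=\log_2 n$ belongs to the model. More generally, we find the optimal number of tasks for every symmetric initiator and every attribute distribution, provided the average degree grows polynomially (Theorems 1 and 3). The optimum is attained by quilting on *compressed* attributes. The lower bound follows from a theorem on arbitrary latent position models (Theorem 2), which shows that no generator does much better than rejection sampling from patches of the edge probability matrix. Our lower bounds do not apply to sequential algorithms that build a large index in memory.

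### 1.1 Notation and Preliminaries

Graphs are directed, have no loops, and have node set $\{1,\dots,n\}$. We write $\log$ for $\log_2$. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\mathrm{KL}$. The *distance* between two distributions is their total variation distance. An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$.

A *tape* is a finite collection of *cells*, each holding an independent uniform bit. A *partial assignment* $\tau$ gives values to $|\tau|$ of the cells. We also use $\tau$ for the event that the tape agrees with it.

## 2 Communication-Free Generators

**Definition 1.** A *task* is a decision tree that adaptively reads cells of a tape and then outputs one edge or nothing. An *$(M,t)$-generator* consists of $M$ tasks, each reading at most $t$ cells of the same tape $\omega$. Its output $\hat E(\omega)$ is the set of edges output by its tasks.

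The tape plays the role of the shared hash function in practical generators. Private coins are cells that no other task reads. A procedure that outputs up to $s$ edges counts as $s$ tasks.

The tasks may differ from one another, and computation is free. Some limit on $t$ is therefore needed for a lower bound, since a task that reads all the attributes can draw an edge directly. We allow $t$ to be a small power of $n$.

## 3 Multiplicative Attribute Graph Model

In a *latent position model*, the nodes receive independent, identically distributed positions $x_1,\dots,x_n$ in a finite set $\mathcal X$. Each pair $(i,j)$ then enters the edge set $E$ independently with probability $Q(x_i,x_j)$. For $A\subseteq\mathcal X$, let $\nu(A)$ be the expected number of nodes with position in $A$.

To define the MAGM, fix a finite alphabet $\Sigma$, a distribution $\mu$ with full support on $\Sigma$, and a nonzero symmetric initiator $\Theta=(\theta_{ab})$ with entries in $[0,1]$. The positions are drawn from $\mu^d$ on $\mathcal X=\Sigma^d$, and
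$$Q(x,y)=\prod_{l=1}^d\theta_{x(l)\,y(l)}.$$
Put $\zeta=\sum_{a,b}\mu(a)\mu(b)\theta_{ab}$ and $m=n^2\zeta^d$. The expected number of edges is $(1-1/n)m$. Whenever we discuss the MAGM we assume
$$d/\log n\to c\in(0,\infty),\qquad c\log(1/\zeta)<1. \tag{1}$$
The second condition says that $m=n^{1+u+o(1)}$ for some $u>0$.

The attributes at the two ends of a typical edge follow the law
$$\pi(a,b)=\mu(a)\mu(b)\theta_{ab}/\zeta .$$
Indeed, the expected number of edges whose ends have positions $(x,y)$ is $(1-1/n)\,m\,\pi^d(x,y)$. Let $(X,Y)\sim\pi$, let $\pi_1$ be their common marginal, and set
$$\alpha=1/c-\mathrm{KL}(\pi_1\|\mu),\qquad p_0=\prod_{\pi(a,b)>0}\theta_{ab}^{\,d\pi(a,b)} .$$
Roughly $2^{\alpha d}$ nodes carry almost all of the edges, and a typical edge has probability about $p_0$. Expanding $\mathrm{KL}(\pi\|\mu\times\mu)=I(X;Y)+2\,\mathrm{KL}(\pi_1\|\mu)$ gives
$$m=p_0\,2^{(2\alpha-I(X;Y))d+o(d)}. \tag{2}$$
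In particular, $\alpha>0$.

Finally, define
$$F=\max\{I(X;W):\ I(X;W\mid Y)=0,\ I(Y;W)\le\alpha\},\qquad \Delta=I(X;Y)-F. \tag{3}$$
This is the information bottleneck problem (Witsenhausen and Wyner, 1975; Tishby et al., 1999). The maximum is over all random variables $W$, and is attained by one with at most $|\Sigma|+1$ values. Thus $\Delta$ measures the information about a neighbor that is lost when a node's attributes are compressed to $\alpha d$ bits.

## 4 Quilting Without Communication

Quilting groups nodes by attribute configuration, and finds a node from its configuration and its rank in the group. When $d$ is large, nearly all groups are empty. We instead group nodes by a compressed label $\chi(x)$, chosen so that typical groups are occupied.

The groups need not be stored. We define the attributes from the tape in such a way that the $s$-th node of any group can be looked up with $O(\log^3n)$ reads. Each task then proceeds as follows, with details in Appendix A.

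**Algorithm 1** (one task).

1. Draw a random rank, and look up the node $i$ of that rank among the nodes with typical attributes.
2. Draw a label $w$ from the law of the label of a neighbor of $x_i$.
3. Draw a random rank, and look up the node $j$ of that rank among the typical nodes with label $w$.
4. If both nodes exist, output $(i,j)$ with a probability that corrects for the proposal.

**Theorem 1 (Upper Bound).** *Fix $\epsilon,\beta>0$.*

*(a) There is a generator with $M\le m2^{(\Delta+\epsilon)d}$ and $t=O(\log^3n)$, and a coupling with the MAGM, under which $\hat E$ and $E$ differ in $o(m)$ edges with high probability.*

*(b) If $\mu$ is uniform, there is a generator with $M=O\big(m(1+|\Sigma|^d/n)^2\log^4n\big)$ and $t=O(\log^3 n)$ whose output is within distance $O(n^{-\beta})$ of the MAGM.*

*Proof.* See Appendix A. ∎

## 5 Lower Bound

Consider any latent position model, and a symmetric relation $R\subseteq\mathcal X\times\mathcal X$ that selects the edges of interest. Write
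$$R(y)=\{x:(x,y)\in R\},\qquad T=\{y:R(y)\neq\emptyset\},\qquad E_R=\{(i,j)\in E:(x_i,x_j)\in R\}.$$
Choose numbers $N\ge r>0$ and $0<p\le1$ such that
$$\nu(T)\le N,\qquad \nu(R(y))\le r\ \text{ for all }y,\qquad Q\le p\ \text{ on }R .$$
Put $D=pr$. Then $D$ bounds the expected in-degrees and out-degrees in $E_R$, and $ND$ bounds the expected size of $E_R$.

**Definition 2.** For $A,B\subseteq T$, let $w(A,B)=(\nu\times\nu)(R\cap(A\times B))$. The pair $(A,B)$ is a *$K$-patch* if
$$\nu(B)\ge1/K\quad\text{and}\quad w(A,B)\ge r\,\nu(B)/K .$$
Its *density* is $w(A,B)/(\nu(A)\nu(B))$.

In words, $B$ has a fair chance of containing a node, and $A$ contains a fair share of that node's potential neighbors. Rejection sampling from patches of density $\rho$ uses about $ND/\rho$ proposals. The next theorem shows that no generator does much better.

**Theorem 2 (Patch Bound).** *Let $k$ be an integer larger than an absolute constant, and let $K=k^{80}$. Suppose that $n,|\mathcal X|\le2^k$, that $D\ge K$, and that every $K$-patch has density at most $\rho$, where $\rho>0$. Consider an $(M,t)$-generator with*
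$$t\le k-2,\qquad M\le\min\{2^k,\ ND/(K\rho)\}.$$
*Then there is a set $\mathcal G$ of outcomes $(x,E)$ of the model, with probability at least $1-2^{-k}$, such that*
$$\Pr_\omega\Big[\,|\hat E(\omega)\cap E_R|\ge ND/k\ \text{ for some }(x,E)\in\mathcal G\,\Big]<2^{-N/K}.$$

*Proof.* See Appendix A. ∎

Consequently, under every coupling of the tape with the model,
$$\Pr\big[\,|\hat E\cap E_R|\ge ND/k\,\big]\le2^{-k}+2^{-N/K}. \tag{4}$$
The bound tolerates some communication. If a preprocessor with unlimited power may first overwrite $S$ designated cells, the last term grows by a factor of at most $2^S$. A broadcast of $N/(2K)$ bits therefore does not help.

The main difficulty is that the positions need not be recorded anywhere on the tape. The proof shows that each node nevertheless has a small set of cells, its *home*, such that most edges are predictable from the homes of their two ends. A task that outputs an edge must reach the second of these homes before seeing its contents. The address of that home must therefore predict the node's neighborhood. Without dense patches, an address cannot carry enough information to do so.

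For the MAGM, the relevant patches have density at most about $2^{-\Delta d}$. This gives a lower bound matching Theorem 1(a).

**Theorem 3 (Optimality).** *For every $\epsilon>0$ there is $\delta>0$ with the following property. For every generator with $M\le m2^{(\Delta-\epsilon)d}$ and $t\le n^\delta$, and every coupling with the MAGM, $|\hat E\cap E|=o(m)$ with high probability. In particular, the output is at distance $1-o(1)$ from the MAGM.*

*Proof.* See Appendix A. ∎

## 6 The Cost of Sampling

**Balanced Attributes.** Let $\Sigma=\{0,1\}$, let $\mu$ be uniform, and suppose $\det\Theta\ne0$. Then $\alpha=H(Y)+1/c-1$.

If $\Delta=0$, an optimal $W$ in (3) satisfies $I(X;W\mid Y)=I(X;Y\mid W)=0$. So whenever a pair $(y,w)$ has positive probability, the law of $X$ given $Y=y$ equals its law given $W=w$. The laws given $Y=0$ and $Y=1$ differ, because $\det\Theta\neq0$. Hence $W$ determines $Y$, which forces $H(Y)\le\alpha$, that is, $c\le1$. Theorems 1(b) and 3 now give the following.

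**Corollary 4 (Threshold).** *Assume (1), balanced binary attributes, and $\det\Theta\ne0$.*

- *If $c\le1$, then for every fixed $\beta$ some $(mn^{o(1)},O(\log^3n))$-generator is within distance $O(n^{-\beta})$ of the MAGM.*
- *If $c>1$, there is $\delta>0$ such that every $(mn^\delta,n^\delta)$-generator is at distance $1-o(1)$.*

For the two initiators in the experiments of Yun and Vishwanathan (2012a), the second case covers $1<c<1.35$ and $1<c<1.29$, respectively.

When $\theta_{00}=\theta_{11}$ and $c\geq 1$, the exponent has a closed form. Let $h$ be the binary entropy, let $\xi=\theta_{01}/(\theta_{00}+\theta_{01})$, and let $s\le 1/2$ solve $h(s)=1-1/c$. Mrs. Gerber's lemma (Wyner and Ziv, 1973) gives
$$\Delta=h(\xi+s-2\xi s)-h(\xi).$$

**Unbalanced Attributes.** Fix $0<\epsilon<1$. Take $\theta_{11}=0$, the other three entries equal to $1$, and $\mu(1)=\xi$ small. Then $\zeta=1-\xi^2$ and $p_0=1$. Choose $c$ so that $c\log(1/\zeta)=1-\epsilon/2$, which implies $c\le\xi^{-2}$. Since $\pi_1(1)=\xi/(1+\xi)$, we have $\mathrm{KL}(\pi_1\|\mu)=O(\xi^3)$ and $c\alpha=1-O(\xi)$.

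Given $Y$, we can generate $X$ with an independent coin: set $X=1-Y$ with probability $\xi$, and $X=0$ otherwise. Conditioning on the coin gives $I(X;W)\le\xi I(Y;W)$, so $F\le\xi\alpha$. By (2), $m2^{\Delta d}\ge n^{2-O(\xi)}$. Taking $\xi$ small in Theorem 3 shows that testing every pair of nodes is nearly optimal.

**Corollary 5 (Quadratic Cost).** *For every $\epsilon>0$ there are $\delta>0$ and a binary MAGM, with $d=O(\log n)$ and $m\le n^{1+\epsilon}$, from which every $(n^{2-\epsilon},n^\delta)$-generator is at distance $1-o(1)$.*

### 6.1 Geometric Graphs with $d\gg\log n$

**Corollary 6 (Geometric Graphs).** *Place $n$ uniform points in $\{0,1\}^d$, where $d/\log n\to\infty$ and $d=n^{o(1)}$. Join all pairs within a Hamming distance chosen to give expected degree $n^{u+o(1)}$, where $0<u<1$. For every $\epsilon>0$ there is $\delta>0$ such that every $(n^{2-\epsilon},n^\delta)$-generator is at distance $1-o(1)$ from this graph.*

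*Proof.* See Appendix A. ∎

In particular, queries for the $s$-th neighbor of a node cannot be answered from a shared tape, without memory, using $n^{o(1)}$ reads. Such a procedure would give a generator with $n^{1+u+o(1)}$ tasks.

## 7 Conclusion

We found the optimal exponent for generating almost all edges of a symmetric MAGM by small tasks without communication. For balanced binary attributes and a nonsingular initiator, nearly linear cost is possible exactly up to $d=(1+o(1))\log_2n$. The lower bound needs no complexity assumption and extends to other latent position models.

Several cases remain open. We have not treated asymmetric initiators or bounded average degree. Outside the range of Theorem 1(b) with $c\le 1$, producing the last $o(m)$ edges may cost more than Theorem 1(a) indicates. We also do not know whether the threshold holds for all sequential algorithms with small memory.

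## A Technical Proofs

### Proof of Theorem 1

**Lookups.** Fix any distribution on bit strings of length $\ell=O(\log n)$. We define strings $z_1,\dots,z_n$ from the tape, within distance $n^{-\beta}$ of independent samples. Given a prefix and a rank $s$, we will find the $s$-th index $i$ whose string has that prefix, together with $z_i$, using $O(\log^3n)$ reads. The construction combines a wavelet tree (Grossi et al., 2003) with recursive splitting of sums (Goldreich et al., 2010; Biswas et al., 2017).

For each proper prefix $v$, list the next bits of the strings beginning with $v$, in order of index. Given the earlier bits, this is an independent Bernoulli sequence of known length. Draw its sum from the binomial law, then the sum of its left half from the hypergeometric law, and recurse on both halves.

Each draw uses its own block of $O(\log n)$ cells, indexed by $v$ and its place in the recursion. There are at most $n\ell$ draws, so the total rounding error can be made less than $n^{-\beta}$.

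One walk down this recursion reads $O(\log^2n)$ cells. It gives the numbers of strings beginning with $v0$ and $v1$. It also converts a rank among the strings beginning with $v$ into the next bit and the rank under the longer prefix, or conversely. A lookup takes $O(\ell)$ walks, and detects when the requested node does not exist.

**Independent edges.** Let $z_i$ encode $x_i$. A *proposal* uses fresh coins and two lookups to return a pair of nodes or nothing. Suppose that, except for tables of total probability $O(n^{-\beta})$, it returns each pair $(i,j)$ with a known probability $q(x_i,x_j)$. Suppose also that $q\ge Q/\Gamma$ on a set $R'$ of pairs of positions, where $1\le\Gamma\le n^{O(1)}$. We claim that $O(\Gamma\log^2n)$ tasks generate $E_{R'}$ within distance $O(n^{-\beta})$.

Put
$$\lambda=\min\{-\ln(1-Q),\ (\beta+2)\ln n\}\le2(\beta+2)Q\ln n .$$
Use $M_0=\lceil2(\beta+2)\Gamma\ln n\rceil$ bundles, each making a Poisson$(1)$ number of proposals. Accept a proposed pair of distinct nodes with positions in $R'$ with probability $\lambda/(M_0q)\le1$.

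Given the table, the numbers of acceptances of the different pairs are independent Poisson variables with means $\lambda(x_i,x_j)$. So the pairs appear independently, with probabilities $\min\{Q,1-n^{-\beta-2}\}$. Truncate each bundle at $O(\log n)$ proposals, make each proposal a task, and round each random choice to $O(\log n)$ bits. The additional error is $O(n^{-\beta})$, which proves the claim.

**Part (b).** By Appendix B, with probability $1-n^{-\beta}$ every position occurs at most $B$ times, where $B=2n/|\Sigma|^d+O(\log n)$ is an integer. Draw $(x,y)\sim\pi^d$ and two uniform ranks in $\{1,\dots,B\}$, and look up the corresponding nodes. Then $q=Q/\Gamma$ everywhere, with $\Gamma=|\Sigma|^{2d}\zeta^dB^2$. The claim gives (b).

**Part (a).** We use the following characterization (Ahlswede and Csiszár, 1986). For every $\eta>0$ there are an integer $b$ and a map $\chi$ on $\Sigma^b$, with at most $2^{\alpha b}$ values, such that $I(X^b;\chi(Y^b))\ge(F-\eta)b$ when $(X^b,Y^b)\sim\pi^b$.

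Apply $\chi$ to consecutive blocks, ignoring any leftover coordinates, and put $W=\chi(Y^d)$. Then $H(W)\le\alpha d$ and $I(X^d;W)\ge(F-\eta)d-O(1)$. Call $y$ *typical* if
$$\nu(y)\le2^{(\alpha+\eta)d}\pi_1^d(y)\quad\text{and}\quad\Pr[W=\chi(y)]\le2^{-H(W)+\eta d}.$$
Let $R'$ consist of the pairs of typical positions satisfying
$$Q(x,y)\le p_02^{\eta d}\quad\text{and}\quad\Pr[W=\chi(y)\mid X^d=x]\ge2^{-H(W|X^d)-\eta d}.$$
By the law of large numbers, $\pi^d(R')\to1$. Markov's inequality gives $|E\setminus E_{R'}|=o(m)$ with high probability.

Let $z_i$ consist of a bit indicating whether $x_i$ is typical, then $\chi(x_i)$, then $x_i$. By Appendix B, except with probability $O(n^{-\beta})$, there are at most $B_0=\lceil2^{(\alpha+2\eta)d}\rceil$ typical nodes, and at most $B_1=\lceil2^{\alpha d-H(W)+3\eta d}\rceil$ of them have any one label.

Run Algorithm 1 with uniform ranks in these ranges, drawing $w$ from the law of $W$ given $X^d=x_i$. On $R'$ we have $q\ge Q/\Gamma$, where by (2)
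$$\Gamma=p_0B_0B_1\,2^{H(W|X^d)+2\eta d}\le m\,2^{(\Delta+9\eta)d}.$$
Taking $\eta=\epsilon/10$ proves (a). ∎

### Proof of Theorem 2

We may assume that no task reads a cell twice, and that the tape contains only the cells occurring in the trees. There are at most $M2^t\le2^{2k-2}$ of these. Hence at most $2^{2ks}$ partial assignments have size at most $s$.

Call a node *active* if its position lies in $T$. Call two positions, or two nodes with those positions, *related* if the pair lies in $R$. Let $V(y)$ be the set of nodes with position in $R(y)$.

Step 4 constructs a set of node pairs from a description of at most $Nk^4$ bits. Step 6 constructs a subset of $\mathcal X$ from a description of at most $N/k^3$ bits. Both decoding rules depend only on the generator and the parameters. Let $\mathfrak P$ and $\mathfrak Z$ be the families of all sets obtainable in these two ways.

Define $\mathcal G$ by four conditions.

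- **(G1)** There are at most $3N$ active nodes, $|V(y)|\le3r$ for all $y$, and each node lies in at most $5D$ edges of $E_R$.
- **(G2)** For all $1\le s\le q$ and $y_1,\dots,y_q\in\mathcal X$, the set $A$ of positions related to at least $s$ of the $y_l$ holds at most $2\nu(A)+4kq$ nodes.
- **(G3)** Every $P\in\mathfrak P$ satisfies $|E_R\cap P|\le2p|P_R|+2Nk^4$, where $P_R$ is the set of related pairs in $P$.
- **(G4)** Every $Z\in\mathfrak Z$ holds at most $2\nu(Z)+2N/k^3$ nodes.

By Appendix B and union bounds, each condition fails with probability $O(2^{-2k})$. For (G3), condition on the positions first. Thus $\Pr[\mathcal G]\ge1-2^{-k}$.

Suppose, for a contradiction, that the set $\Omega$ of tapes in the theorem has probability at least $2^{-N/K}$. For each $\omega\in\Omega$, fix a witnessing outcome in $\mathcal G$ and a set $E^*\subseteq\hat E(\omega)\cap E_R$ of size $\lceil ND/k\rceil$. For each edge of $E^*$, fix a task that outputs it. We say that the edge *reads* the cells read by this task.

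**Step 1: Fixing heavy cells.** Call a cell *heavy* if more than $k^7D$ edges of $E^*$ read it. Since $|E^*|t\le ND$, at most $N/k^7$ cells are heavy. By the pigeonhole principle, some $\Omega_0\subseteq\Omega$ of probability at least $2^{-3N/k^6}$ has the same heavy cells, with the same values, throughout.

We use the dense-source argument of Göös et al. (2016) and Coretti et al. (2018). Choose a partial assignment $\sigma$ maximizing $\Pr[\Omega_0\mid\sigma]\,2^{-|\sigma|/k}$. Comparison with the empty assignment gives $|\sigma|\le3N/k^5$. Every heavy cell belongs to $\sigma$, since adding a missing one would double the conditional probability. Maximality also gives
$$\Pr[\tau\mid\Omega_0,\sigma]\le2^{|\tau|/k}\,2^{-|\tau|} \tag{5}$$
for every partial assignment $\tau$ on the other cells.

Substitute $\sigma$ into all the trees. From now on, "cell" means a cell outside $\sigma$.

**Step 2: Few edges are surprising.** Let $\phi_{ij}(\tau)$ be the expected number of tasks that output $(i,j)$ when the tape is uniform subject to $\tau$. A leaf of a task carries the partial assignment along its path. A tape *realizes* the leaf if it agrees with that assignment.

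Fix a nonempty node set $U$, and any assignment of positions to $U$ with at most $9Nr$ related pairs. We recursively define *histories*. A history is a sequence of leaves that gives each $i\in U$ a partial assignment $\tau_i$, its *home*. The empty sequence is a history, with empty homes. After a given history, a leaf is *surprising* if:

1. it outputs a related pair $(i,j)$ of nodes of $U$;
2. it is consistent with the history, and every cell it shares with the history belongs to $\tau_i\cup\tau_j$;
3. $\phi_{ij}(\tau_i\cup\tau_j)<p/k^{24}$.

Appending a surprising leaf gives a new history. Those of its cells that are new to the history are added, with their values, to both $\tau_i$ and $\tau_j$.

By condition 2, on a uniform tape a surprising leaf has the same probability given the history as given $\tau_i\cup\tau_j$. By conditions 1 and 3, these probabilities sum to at most $b/4$, where $b=36ND/k^{24}$. A uniform tape therefore realizes at most $(b/4)^s$ histories of length $s$ in expectation.

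Such a history involves at most $sk$ cells. By (5), the expectation given $\Omega_0$ and $\sigma$ is at most $(b/2)^s$. So the conditional probability of realizing $b^s$ or more histories is at most $2^{-s}$.

Take $s=3k|U|$. There are at most $2^{2kv}$ choices of $U$ and its positions with $|U|=v$, and $\sum_{v\ge1}2^{2kv}2^{-3kv}<1$. Hence some $\omega\in\Omega_0$ agreeing with $\sigma$ realizes fewer than $b^s$ histories of length $s$, for every choice. Fix this tape, its outcome $(x,E)$ and its set $E^*$. Identify each edge of $E^*$ with its realized leaf.

By (G1), the true positions are an allowed choice for every $U$. We conclude:

> (∗) For every nonempty $U$ and every $E'\subseteq E^*$, there is a history of fewer than $3k|U|$ edges of $E'$ after which fewer than $b$ edges of $E'$ are surprising.

Otherwise, branching at least $b$ ways at each step would give $b^s$ realized histories.

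**Step 3: Giving every node a home.** Two edges of $E^*$ *conflict* if they have no common node but read a common cell. The heavy cells have been removed, so each edge conflicts with at most $k^8D$ others.

Put $g=k^{11}$ and $D'=D/g$. Color the active nodes independently and uniformly with $g$ colors. Call an edge of $E^*$ *good* if:

- it is monochromatic;
- it conflicts with at most $4k^8D/g^2$ monochromatic edges of the same color;
- it shares a node with at most $50D'$ monochromatic edges of $E^*$, including itself.

Given the first condition, the two counts have expectations at most $k^8D/g^2$ and $2+10D'$. By Markov's inequality, each edge is good with probability at least $1/(2g)$. Fix a coloring with at least $ND'/(2k)$ good edges. Each node lies in at most $50D'$ good edges.

Apply (∗) to each nonempty color class and its good edges. This gives every active node a home. The histories have total length at most $9kN$.

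At most $9kN\cdot4k^8D/g^2=36ND'/k^2$ good edges conflict with an edge in the history of their own class. Every other good edge satisfies condition 2. Indeed, a cell that it shares with the history was first read by an edge with which it shares a node, so the cell lies in that node's home. Of these other edges, at most $gb=36ND'/k^2$ are surprising. Thus all but $72ND'/k^2$ good edges $(i,j)$ satisfy
$$\phi_{ij}(\tau_i\cup\tau_j)\ge p/k^{24}. \tag{6}$$

An *address* is a cell or a node name. There are at most $2^{2k}$ addresses. Let $\bar\tau_i$ consist of the cells of $\tau_i$ and the name $i$. Each cell belongs to at most two homes per color. Therefore
$$\sum_i|\bar\tau_i|\le19k^2N,\qquad\text{and each address lies in at most }2g\text{ of the sets }\bar\tau_i. \tag{7}$$

**Step 4: Addresses predict neighborhoods.** The *trace* of a task lists the cells it reads, in order, followed by the two names in its output, if any. It has length at most $k$. We use an observation familiar from Impagliazzo and Rudich (1989) and Barak and Mahmoody (2009): up to and including its first visit to $\bar\tau_i$, a trace does not depend on the contents of the cells of $\tau_i$.

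Let $\lambda(a)$ be the expected number of traces containing the address $a$ on a uniform tape. Then $\sum_a\lambda(a)\le kM$. Let $f_i(a)$ be the expected number of traces that contain $a$ and meet $\bar\tau_i$, on a tape that is uniform subject to $\tau_i$.

By the observation, conditioning on $\tau_i$ does not change the probability of meeting $\bar\tau_i$. Hence $\sum_af_i(a)\le k\sum_{a\in\bar\tau_i}\lambda(a)$, and (7) gives
$$\sum_{i,a}f_i(a)\le2k^{13}M. \tag{8}$$

A trace that outputs $(i,j)$ meets both $\bar\tau_i$ and $\bar\tau_j$. Consider the event that a given trace first meets $\bar\tau_j$ at $a$, and meets $\bar\tau_i$ no later than this. The event does not depend on the cells of $\tau_j$. So its probability given $\tau_i\cup\tau_j$ equals its probability given $\tau_i$. Summing over tasks, addresses and both orders gives
$$\phi_{ij}(\tau_i\cup\tau_j)\le\sum_{a\in\bar\tau_j}f_i(a)+\sum_{a\in\bar\tau_i}f_j(a). \tag{9}$$

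Call an active node $i$ *small* if $|\bar\tau_i|\le k^4$. Define
$$L_a=\{i\text{ small}:f_i(a)\ge p/k^{29}\},\qquad s_0=\frac{k^{56}M}{pN}.$$
By (8),
$$\sum_a|L_a|\le2Ns_0/k^{14}. \tag{10}$$

Call $j$ *regular* if it is small and $|L_a|\le s_0$ for all $a\in\bar\tau_j$. By (7) and (10), at most $19N/k^2+4N/k^3\le20N/k^2$ active nodes are not regular. They lie in at most $1000ND'/k^2$ good edges. So at least $ND'/(3k)$ good edges have regular ends and satisfy (6).

Put $P_j=\bigcup_{a\in\bar\tau_j}L_a$. For each of these edges $(i,j)$, the right side of (9) has at most $2k^4$ terms. One of them is at least $p/k^{29}$, so $i\in P_j$ or $j\in P_i$.

Call a regular node $j$ *exposed* if $|P_j\cap V(x_j)|\ge r/(gk^2)$. Let $P$ consist of all pairs $(i,j)$ and $(j,i)$ such that $j$ is regular but not exposed and $i\in P_j$. Then $|P_R|\le6Nr/(gk^2)$.

The set $P$ is determined by $\sigma$ and the list of active nodes, each with its home and one bit marking whether it is regular but not exposed. This takes $O(Nk^3)$ bits, so $P\in\mathfrak P$. By (G3), $P$ contains at most $13ND'/k^2$ edges of $E_R$.

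It follows that at least $ND'/(4k)$ good edges have an exposed end. Hence **at least $N/(200k)$ nodes are exposed**. For each exposed $j$, some $a\in\bar\tau_j$ satisfies
$$|L_a|\le s_0,\qquad|L_a\cap V(x_j)|\ge r/k^{17}. \tag{11}$$

**Step 5: A short list predicts few neighborhoods.** For a node set $L$, put
$$B(L)=\{y:|L\cap V(y)|\ge r/k^{18}\}.$$
We claim that $|L|\le16s_0$ implies $\nu(B(L))<1/K$.

Suppose not. Write $B=B(L)$ and $\psi(x)=\nu(R(x)\cap B)/\nu(B)$. Averaging over $y\in B$ gives $\sum_{i\in L}\psi(x_i)\ge r/k^{18}$. Sort the terms in decreasing order and use $\sum_{v\le n}1/v\le k$. We obtain $v\le|L|$ and $\eta\in(0,1]$ such that at least $v$ nodes have $\psi(x_i)\ge\eta$, and
$$v\eta\ge r/k^{19}.$$

Draw $q=\lceil100k/\eta\rceil$ independent points of $B$ with probabilities proportional to $\nu$. Let $A$ be the set of positions related to at least $48k$ of them. By Appendix B and a union bound over $\mathcal X$, some choice of the points gives
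$$\{\psi\ge\eta\}\subseteq A\subseteq\{\psi\ge\eta/10\}.$$
By (G2), $v\le2\nu(A)+404k^2/\eta$. Since $v\eta\ge808k^2$, it follows that $\nu(A)\ge v/4$. Therefore
$$w(A,B)\ge\frac{\eta\,\nu(A)\nu(B)}{10}\ge\frac{r\,\nu(B)}{40k^{19}},$$
and $(A,B)$ is a $K$-patch. Its density is at least
$$\frac\eta{10}\ge\frac r{160k^{19}s_0}=\frac{ND}{160k^{75}M}>\rho .$$
This contradicts the hypothesis and proves the claim.

Now group the lists $L_a$ of size at most $8s_0$ greedily, so that each group has total size at most $16s_0$ and all but one have total size above $8s_0$. By (10), there are at most $N$ groups. Applying the claim to the union of each group gives
$$\nu(Z^*)\le N/K,\qquad\text{where }Z^*=\bigcup_{a:\,|L_a|\le8s_0}B(L_a). \tag{12}$$

**Step 6: A short description.** The exposed nodes have positions in $Z^*$. To use (G4), we replace $Z^*$ by a set with a short description.

Put $\gamma=k^{-10}$. Include each small node in a set $V'$ independently with probability $\gamma$. By Appendix B, some choice has $|V'|\le7\gamma N$ and satisfies
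$$\gamma|L|/2-4k\le|L\cap V'|\le2\gamma|L|+4k \tag{13}$$
for each of the at most $2^{3k+1}$ sets $L$ of the form $L_a$ or $L_a\cap V(y)$. Define
$$Z=\Big\{y:\ \text{some }a\text{ has }|L_a\cap V'|\le3\gamma s_0\ \text{ and }\ |L_a\cap V(y)\cap V'|\ge\frac{\gamma r}{3k^{17}}\Big\}.$$

By (11) and $r\geq K$, we have $\gamma s_0\ge\gamma r/k^{17}\ge k^{53}$. So (11) and (13) show that $Z$ contains the position of every exposed node. Conversely, if $a$ witnesses $y\in Z$, then (13) gives $|L_a|\le8s_0$ and $|L_a\cap V(y)|\ge r/k^{18}$. Thus $Z\subseteq Z^*$.

The function $f_i$ depends only on $\sigma$, $i$ and $\tau_i$. Hence $Z$ is determined by $\sigma$ together with the names, positions and homes of the nodes in $V'$. This takes $O(N/k^4+\gamma Nk^5)$ bits, so $Z\in\mathfrak Z$.

By (G4) and (12), $Z$ holds at most $2N/K+2N/k^3<N/(200k)$ nodes. This contradicts Step 4. ∎

### Proof of Theorem 3

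Fix a small $\eta>0$. Let $R$ consist of the pairs $(x,y)$ whose empirical joint distribution is supported on the support of $\pi$ and is within $\eta$ of $\pi$ in every entry. This relation is symmetric, and $\pi^d(R)\to1$. Hence $|E\setminus E_R|=o(m)$ with high probability.

Write $I=I(X;Y)$. Let $\approx$ denote equality up to a factor $2^{O(\eta d)}$, with constants independent of $\eta$. For $(x,y)\in R$ and large $n$,
$$\nu(x)\approx2^{\alpha d}\pi_1^d(x),\qquad\pi^d(x,y)\approx2^{Id}\pi_1^d(x)\pi_1^d(y),\qquad Q(x,y)\approx p_0. \tag{14}$$
So, with $\Lambda=2^{C\eta d}$ for a suitable constant $C$, we may take
$$N=2^{\alpha d}\Lambda,\qquad r=2^{(\alpha-I)d}\Lambda,\qquad p=\min\{1,p_0\Lambda\},\qquad k=\lceil\Lambda^4\rceil .$$
By (2), $ND\approx m$ and $ND/k=o(m)$. By (1), (2) and $\alpha\le1/c$, we have $D\ge n^{u-o(1)}$. Since $K\approx1$, a small $\eta$ gives $N\ge D\ge K^2$.

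Let $(A,B)$ be a $K$-patch. By (14),
$$\pi_1^d(B)\ge2^{-(\alpha+O(\eta))d},\qquad\pi^d(R\cap(A\times B))\ge2^{-O(\eta d)}\pi_1^d(B).$$
For small $\eta$, Lemma 7 in Appendix C gives $\pi_1^d(A)\ge2^{-(F+\epsilon/2)d}$. The density of the patch is therefore at most
$$r/\nu(A)\le2^{-(\Delta-\epsilon/2-O(\eta))d}=:\rho .$$
For small $\eta$, this gives $ND/(K\rho)\ge m2^{(\Delta-\epsilon)d}$.

Since $k$ grows as a positive power of $n$, the remaining hypotheses of Theorem 2 hold for a suitable $\delta>0$. By (4), $|\hat E\cap E|=o(m)$ with high probability.

Finally, $|E_R|$ has mean $(1-o(1))m$. Edges with no common node are independent, so its variance is at most $m(2+4D)=o(m^2)$. Thus $|E|\ge m/2$ with high probability, and every coupling has $\Pr[\hat E=E]\to0$. ∎

### Proof of Corollary 6

Let $R$ be the adjacency relation. Take $N=n$, $p=1$, $r=\nu(R(y))=n^{u+o(1)}$ and $k=\lceil n^\delta\rceil+2$, where $160\delta<\min\{\epsilon,u\}$.

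Let $(A,B)$ be a $K$-patch, and let $a,b$ be the uniform measures of $A,B$. Then $b\ge n^{-2}$, and a uniform pair in $R$ lies in $A\times B$ with probability at least $b/K\ge n^{-3}$.

By Hoeffding's inequality, such a pair has Hamming distance below $d/2-\sqrt{3d\ln n}$ with probability at most $n^{-5}$. So there is an integer $s=(1-o(1))d/2$, with $s\le d/2$, such that a uniform pair at Hamming distance $s$ lies in $A\times B$ with probability at least $b/(2K)$.

Now draw a uniform point, and obtain a second point by flipping each bit with probability $s/d$. Their Hamming distance is $s$ with probability at least $1/(d+1)$, and their correlation is $\lambda=1-2s/d=o(1)$. By two-function hypercontractivity (O'Donnell, 2014, Chapter 10), this pair lies in $A\times B$ with probability at most $(ab)^{1/(1+\lambda)}$. Therefore
$$a\ge b^\lambda\,(2K(d+1))^{-1-\lambda}\ge n^{-o(1)}/K .$$

The patch thus has density at most $r/(na)\le rKn^{-1+o(1)}=:\rho$. Hence $ND/(K\rho)=n^{2-o(1)}/K^2\ge n^{2-\epsilon}$. Apply (4), and note that $|E|\ge nr/2$ with high probability by the variance bound in the previous proof. ∎

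## B Chernoff Bounds

Let $S$ be a sum of independent random variables with values in $[0,1]$. For every $s\ge0$,
$$\Pr[S\ge2\,\mathbb ES+s]\le2^{-s},\qquad\Pr[S\le\mathbb ES/2-s]\le2^{-s}.$$
Both follow from Markov's inequality, using $\mathbb E\,2^S\le e^{\mathbb ES}$ and $\mathbb E\,2^{-S}\le e^{-\mathbb ES/2}$.

## C Size of a Patch in the MAGM

The following lemma is a form of the image size bound of Ahlswede et al. (1976). We include a proof. The relation $R$ is the one defined in the proof of Theorem 3, with tolerance $\eta$.

**Lemma 7.** *For every $\epsilon>0$ there is $\eta_0>0$ such that the following holds for all $d$ and all $\eta\le\eta_0$. If*
$$\pi_1^d(B)\ge2^{-(\alpha+\eta_0)d}\quad\text{and}\quad\pi^d(R\cap(A\times B))\ge2^{-\eta_0d}\,\pi_1^d(B),$$
*then $\pi_1^d(A)\ge2^{-(F+\epsilon)d}$.*

*Proof.* Write $\pi_1^d(A)=2^{-ad}$, $\pi_1^d(B)=2^{-bd}$ and $\pi^d(R\cap(A\times B))=2^{-sd}$. The hypotheses say that $s\le b+\eta_0\le\alpha+2\eta_0$.

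Draw $(X^d,Y^d)$ from $\pi^d$ conditioned on $R\cap(A\times B)$. Let $J$ be an independent uniform coordinate, and put $W=(J,X_{<J},Y_{<J})$. Let $\Pi$ be the conditional law of $(X_J,Y_J)$ given $W$, with marginals $\Pi_X$ and $\Pi_Y$.

A distribution supported on $A$ has relative entropy at least $ad$ with respect to $\pi_1^d$, and similarly for $B$. The chain rule and convexity therefore give
$$\mathbb E\,\mathrm{KL}(\Pi\|\pi)=s,\qquad\mathbb E\,\mathrm{KL}(\Pi_Y\|\pi_1)\ge b,\qquad\mathbb E\,\mathrm{KL}(\Pi_X\|\pi_1)\ge a .$$
Moreover, $\mathbb E\,\Pi$ is the expected empirical distribution of $(X^d,Y^d)$, so it is within $\eta$ of $\pi$ in every entry.

If the lemma fails, take counterexamples with $\eta_0\to0$, and pass to a weakly convergent subsequence of the laws of $\Pi$. These laws live on the compact simplex over the support of $\pi$, where all three divergences are continuous.

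In the limit, take $W=\Pi$ and draw $(X,Y)$ from $\Pi$. Then $(X,Y)\sim\pi$, and the three expectations become $I(X,Y;W)$, $I(Y;W)$ and $I(X;W)$. They satisfy
$$I(X,Y;W)\le I(Y;W),\qquad I(X,Y;W)\le\alpha,\qquad I(X;W)\ge F+\epsilon .$$
The first two inequalities give $I(X;W\mid Y)=0$ and $I(Y;W)\le\alpha$. The third then contradicts (3). ∎
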